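# What Factor-induced Constraints Reveal about an Unobserved Spillover Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factor structure in the variables that generate spillovers implies a few linear constraints on each unit's spillover coefficients. This paper determines what these constraints reveal about an unobserved network of $N$ units followed for $T\le N$ periods. Errors are Gaussian, and links are independent across pairs given latent types. Links have size at most of order $1/s$, where $s\ge\log N$ plays the role of the degree. With spherical errors and $T=o(\min\{N,s^2\})$, a unit's estimated loadings and constraints are asymptotically sufficient for its type. If also $T=o(s)$ and the factors are strong, the optimal risk has an explicit limit, which a feasible estimator attains. For a smooth undirected network whose positions form a closed $q$-dimensional manifold, $q+1$ factors generically make this limit zero, whereas $q$ factors with noisy loadings never do. In the first case the network is consistently estimated in spectral norm, without sparsity, however slowly $T$ grows. Under a Lipschitz condition we also obtain the minimax rate for $T\le\min\{N,s^2\}$, allowing weak factors.

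**Keywords:** Factor analysis, Spillovers, Latent networks, Short panels, Minimax rate

**JEL:** C13, C14, C23, C38

## 1 Introduction

To predict the effects of a policy that spills over between firms or households, one has to know who affects whom. When the network is not recorded, it must be learned from the way outcomes respond to treatments over time. A panel of $N$ units then has about $N^2$ unknown coefficients, and usually far fewer than $N$ periods. Some prior knowledge is needed (Blume et al., 2015).

The usual form of this knowledge is sparsity, as in Manresa (2013), Lam and Souza (2020), de Paula et al. (2025) and Mlikota (2026). An alternative is a noisy measurement of the network (Li et al., 2026). Sparsity is of little help when influence is shared among many neighbours. If a unit responds to the average of $s$ others, its coefficient vector has squared length $1/s$. The LASSO error bound $s\log N/T$ is then informative only when $T\gg s^2\log N$. The guarantees for low-rank regression require $T\gg N$ (Negahban and Wainwright, 2011).

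Dong and Yao (n.d.) point to another source of knowledge. If the treatments follow a model with $r$ factors, each unit's coefficients satisfy $r$ estimable linear constraints. They add these constraints to the LASSO to sharpen its error bound, and they continue to assume sparsity. This leaves open how much the constraints reveal, and whether they can take the place of sparsity.

We answer both questions for networks generated by latent types, with Gaussian errors and $s\ge\log N$. The first two results below assume spherical errors and a *short panel*, meaning $T=o(\min\{N,s^2\})$. Neither guarantee above is informative in this range.

1. The constraints are asymptotically sufficient. Given the $2r$ coefficients of a unit's treatment and outcome on the factors, the rest of the panel carries vanishing information about its type.
2. With strong factors and $T=o(s)$, and in a corresponding range for weak factors, the optimal risk converges to an explicit conditional variance. A feasible estimator attains this limit for every type distribution and every bounded kernel. Without factors, no estimator is consistent unless the kernel is constant.
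3. When the kernel is Lipschitz in constraints that range over a $q$-dimensional set, the minimax squared error in spectral norm is of order $T^{-2/(q+2)}+N^\nu/T+1/s$. Here $\nu$ measures the weakness of the factors, and $N^\nu\lesssim T\le\min\{N,s^2\}$.
4. For undirected networks, the conditional variance in the second result is generically zero once $r$ exceeds the dimension of the space of positions. On closed manifolds with noisy loadings this threshold is sharp. One factor generically suffices for any number of blocks.

A fixed number of strong factors can therefore reduce the panel length needed for a dense network from order $N$ to any diverging sequence. Consistency refers to the network as an operator that maps interventions to outcomes. Individual links are not recovered.

Several earlier ideas are used. The constraints have the form of aggregated relational data, from which Breza et al. (2020) estimate a parametric network model. Alidaee et al. (2020) treat low-rank networks with a diverging number of traits. Wai et al. (2019) find communities from low-rank inputs, provided the rank is at least the number of communities. Grouping units by informative moments before estimation is the two-step method of Bonhomme et al. (2022), who assume that the moments are injective in the types. Our second step draws on aggregated idiosyncratic shocks, as do Gabaix and Koijen (2024). The genericity argument adapts Hunt and Kaloshin (1999) and Barański et al. (2020). To our knowledge the sufficiency theorem, the risk limit and the minimax rate are new.

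Section 2 sets out the model, Section 3 the estimator and Section 4 the results. Section 5 gives two examples and Section 6 concludes. Proofs are in the appendices.

## 2 Networks and Factor-induced Constraints

Let the $N$-vectors of outcomes and treatments satisfy
$$y_t=\gamma x_t+Bx_t+\epsilon_t,\qquad x_t=Af_t+u_t,\qquad t=1,\dots,T. \tag{1}$$
The scalar $\gamma$ is the own effect. The spillover matrix $B$ has zero diagonal and rows $\beta_i'$. The $r$ factors $f_t$ are latent, and $r$ is fixed and known. Substitution gives
$$y_t-\gamma x_t=\Psi f_t+(Bu_t+\epsilon_t),\qquad \Psi=BA. \tag{2}$$
The equations $\Psi=BA$ are the constraints of Dong and Yao, stacked over units.

Unit $i$ has an unobserved type $\xi_i$ drawn from a distribution $P$. Its loading vector is $N^{-\nu/2}a(\xi_i)$. Thus $\nu=0$ gives strong factors and $\nu>0$ weak ones, and we let $\nu=\infty$ stand for $A=0$. Given the types, $B$ has mean $\bar B$, where
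$$\bar B_{ij}=W(\xi_i,\xi_j)/N\quad(i\ne j),\qquad \bar B_{ii}=0.$$
The leading case is the random graph model of Bickel and Chen (2009), in which a link is present with probability $sW(\xi_i,\xi_j)/N$; we give each link weight $1/s$. Another case is the dense weighted network $B=\bar B$, for which $s=N$.

Row $i$ of $\Psi$ averages the loadings of the neighbours of unit $i$. It is therefore close to $N^{-\nu/2}\psi(\xi_i)'$, where
$$\psi(\xi)=\int W(\xi,\tilde\xi)\,a(\tilde\xi)\,dP(\tilde\xi). \tag{3}$$

As linear equations, the constraints restrict only $r$ of the $N$ directions in each row of $B$. But (3) shows that they also provide coordinates for the unit's type, and so tell us which units are alike. Averaging outcomes over large groups of similar units reduces the noise to order $N^{-1/2}$. This is also the size of a group's average idiosyncratic shock. The effects of groups on one another can then be estimated at a rate that does not depend on $N$.

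## 3 Estimation

Let $X$ and $Y$ be the $T\times N$ data matrices, with $T$ even. Superscripts $(1)$ and $(2)$ denote the first and last $T/2$ periods. Section 3.1 takes as given the estimates $\hat A$, $\hat\Psi$ and $\hat\gamma$, which Section 3.2 computes from the first half.

### 3.1 Least Squares on Factor-induced Groups

Partition the units into at most $k$ groups by applying $k$-means to the rows of $\hat\Psi$. Form a second partition in the same way from the rows of $(\hat A,\hat\Psi)$. It is enough to minimize the $k$-means objective up to a constant factor, which takes polynomial time (Kanungo et al., 2004).

Let the columns of $V$ be an orthonormal basis for the span of the columns of $\hat A$ and all the group indicators. There are $d\le 2k+r$ of them. With $Z=X^{(2)}V$, define
$$\hat\Theta=V'(Y^{(2)}-\hat\gamma X^{(2)})'Z(Z'Z)^{-1},\qquad \hat B=V\hat\Theta V'. \tag{4}$$
To keep its moments finite, we reset $\hat B$ to zero if its spectral norm exceeds $T$.

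### 3.2 Estimation of the Constraints

Let $\hat A$ contain the $r$ leading right singular vectors of $X^{(1)}$. Put $\hat F=X^{(1)}\hat A$ and $R=X^{(1)}-\hat F\hat A'$, and define
$$\hat\gamma=\frac{\operatorname{tr}(R'Y^{(1)})}{\operatorname{tr}(R'R)},\qquad \hat\Psi=(Y^{(1)}-\hat\gamma X^{(1)})'\hat F(\hat F'\hat F)^{-1}. \tag{5}$$
The only tuning parameter is $k$.

## 4 Theoretical Results

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Let $W_{12}=W(\xi_1,\xi_2)$ and
$$\tau=\frac{T}{N^\nu},\qquad \eta=\frac TN+\frac{T}{s^2}.$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $r$, on the $k$-means approximation factor, and on the constants $K$, $L$ and $q$ in the assumptions being used.

**Assumption 1**

(i) *The types are i.i.d. on a standard Borel space, $\|a\|\le K$, and the eigenvalues of $E[a(\xi_1)a(\xi_1)']$ are at least $1/K$.*

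(ii) *Given the types, the pairs $(B_{ij},B_{ji})$, $i<j$, are independent. For all $i\neq j$, the law of $(B_{ij},B_{ji})$ is the same function of $(\xi_i,\xi_j)$. For some $s\in[\log N,N]$,*
$$E[B_{ij}\mid\xi_i,\xi_j]=\frac{W(\xi_i,\xi_j)}N,\qquad E[\,|B_{ij}|\mid\xi_i,\xi_j]\le\frac KN,\qquad |B_{ij}|\le\frac Ks.$$

(iii) *$T\le N$. The factors are nonrandom, and over each half of the sample the eigenvalues of $T^{-1}\sum_t f_tf_t'$ lie in $[1/K,K]$.*

(iv) *The vectors $u_t\sim N(0,\Sigma_u)$ and $\epsilon_t\sim N(0,\Sigma_\epsilon)$ are mutually independent, and independent of the types and links. Both covariance matrices have eigenvalues in $[1/K,K]$.*

**Assumption 2** *$\Sigma_u=\sigma_u^2I_N$ and $\Sigma_\epsilon=\sigma_\epsilon^2I_N$.*

Assumption 1 (ii) allows directed, undirected and signed networks. It implies $|W|\le K$, but places no restriction on the rank or smoothness of $W$. Random factors that are independent of everything else are covered by conditioning.

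We call an estimator $\tilde B$ *consistent* if $E\|\tilde B-B\|^2\to0$. This loss bounds the error in the predicted effect $Bv$ of every intervention $v$ of unit length, including one chosen after seeing the data. In the lower bounds of Theorems 1 and 2, estimators may use all the nonrandom parts of the model, including the factors, $P$, $a$ and $W$.

Let $S_i\in\mathbb R^{2r}$ collect the least squares coefficients of $x_{it}$ and of $y_{it}$ on $f_t$.

**Theorem 1** *Let Assumptions 1 and 2 hold and $C\le T\le s^2$. Then, for every $i$,*
$$I\big(\xi_i\,;\,X,Y,(\xi_j)_{j\ne i}\mid S_i\big)\le C\eta. \tag{6}$$
*Consequently, with $\mathcal R_N=E\operatorname{Var}(W_{12}\mid S_1,S_2)$,*
$$\mathcal R_N-C\eta\le\inf_{\tilde B}E\|\tilde B-\bar B\|_F^2\le\mathcal R_N. \tag{7}$$

In a short panel, nothing improves on the $2r$ numbers in $S_i$, even if the types of all other units are disclosed. Example 2 shows that sufficiency can fail as soon as $T\gg N$ or $T\gg s^2$.

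The upper bound in (7) presumes that $W$ is known. The next result gives a range in which knowing $W$ is asymptotically worthless. Let $\theta=(a,\psi)$ and
$$\mathcal R=E\operatorname{Var}\big(W_{12}\mid\theta(\xi_1),\theta(\xi_2)\big). \tag{8}$$

**Theorem 2** *Let Assumptions 1 and 2 hold with $P$, $a$, $W$, $K$ and $\nu$ fixed, and let $T\to\infty$ and $\eta\to0$.*

(i) *If $\tau\to\infty$, $k\to\infty$ and $k^2/T\to0$, then $\limsup E\|\hat B-\bar B\|_F^2\le\mathcal R$. If also $\mathcal R=0$, then $\hat B$ is consistent.*

(ii) *If $\tau=o(s)$, every estimator satisfies $\liminf E\|\tilde B-\bar B\|_F^2\ge\mathcal R$. If also $\mathcal R>0$, no estimator is consistent.*

(iii) *If $\tau\to0$, and in particular if $A=0$, part (ii) holds with $\operatorname{Var}(W_{12})$ in place of $\mathcal R$.*

(iv) *If $E\operatorname{Var}(W_{12}\mid\xi_1,a(\xi_2))>0$, there is no consistent estimator whose $i$th row depends only on $X$ and the outcomes of unit $i$, for each $i$.*

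Thus, in a short panel with $1\ll\tau\ll s$, the optimal risk tends to $\mathcal R$, and consistent estimation is possible if and only if $\mathcal R=0$. Part (iv) covers the LASSO applied equation by equation, with or without feasible factor-induced constraints. To gain consistency from the constraints, one must compare them across equations.

A rate requires a quantitative form of the condition $\mathcal R=0$.

**Assumption 3** *For all types,*
$$|W(\xi_1,\xi_2)-W(\tilde\xi_1,\tilde\xi_2)|\le L\|\psi(\xi_1)-\psi(\tilde\xi_1)\|+L\|\psi(\xi_2)-\psi(\tilde\xi_2)\|.$$
*For some $q>0$ and every $k$, the range of $\psi$ is covered by $k$ balls of radius $Lk^{-1/q}$.*

**Theorem 3** *Let $\tau\ge C$.*

(i) *Under Assumptions 1 and 3, with $k=\lceil T^{q/(q+2)}\rceil$,*
$$E\|\hat B-B\|^2\le C\Big(T^{-2/(q+2)}+\frac{N^\nu}{T}+\frac1s\Big). \tag{9}$$

(ii) *Let $q\le r$ be a positive integer, $T\le\min\{N,s^2\}$, and $K$ and $L$ sufficiently large. For every estimator, the supremum of $E\|\tilde B-B\|^2$ over the models satisfying Assumptions 1–3 is at least $c\,(T^{-2/(q+2)}+N^\nu/T+1/s)$.*

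The first term in (9) is the cost of learning the kernel, and the proof shows that it would remain if the types were observed. The second is the cost of locating the units. The third reflects the randomness of individual links. The upper bound allows heteroskedastic and cross-correlated errors.

It remains to ask when $\mathcal R=0$. Write a type as $\xi=(z,a)$, a position and a loading, and let $W=W(z,\tilde z)$ be symmetric. Put $w_z=W(z,\cdot)$ and $m(z)=E[a\mid z]$. Then $\psi=\langle w_z,m\rangle$, where the inner product is that of $L^2$ under the law of $z$.

To define genericity, fix a bounded $\mathbb R^r$-valued function $m_0$. Fix also real functions $\phi_1,\phi_2,\dots$ with dense span in $L^2$ and $\sum_l\|\phi_l\|_\infty<\infty$. A property holds *generically* if, for every such choice, it holds almost surely for
$$m=m_0+\sum_l\zeta_l\phi_l,\qquad \zeta_l\ \text{i.i.d. uniform on }[-1,1]^r. \tag{10}$$
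The perturbation of $m_0$ can be arbitrarily small. We call the loadings *noisy* if the conditional laws of $a$ given $z$ are all bounded below by one nonzero measure.

**Theorem 4** *Let $W$ be a bounded symmetric function of the positions.*

(i) *If $w_z$ lies almost surely in a subset of $L^2$ with zero $r$-dimensional Hausdorff measure, then generically $\mathcal R=0$.*

*Suppose next that $z$ has a positive density on a compact smooth manifold of dimension $q\ge1$ without boundary, that $W$ is smooth, and that $z\mapsto w_z$ is an injective immersion.*

(ii) *If $r\le q$ and the loadings are noisy, then $\mathcal R>0$ for every $m$.*

(iii) *If $r\ge q+1$, then generically $\mathcal R=0$. If $r\ge2q+1$, then generically Assumption 3 holds for some $L$.*

By part (i), a single factor generically suffices for any block model. The number of factors needed is governed by the dimension of the positions, even when the kernel has infinite rank.

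Dependence between loadings and positions is essential. If they are independent, $m$ is constant and $\psi$ reveals at most the expected row sums of $B$. Hayes and Levin (2024) find a related difficulty for peer effects on observed networks when covariates are independent of the network.

## 5 Examples

The examples are analytical; no simulations are reported.

### 5.1 Spillovers in a Latent Technology Space

**Example 1:** Let $z$ be uniform on the unit sphere in $\mathbb R^{q+1}$. Let $W(z,\tilde z)$ be proportional to $\exp(z'\tilde z)$, and let $B=\bar B$. Errors are spherical and there are $q+1$ strong factors. Given $z$, the loadings are independent signs with $E[a\mid z]=z/2$.

Every link is present, the kernel has infinite rank, and a unit's own loadings do not determine its position. By rotational symmetry, $\psi$ is a positive multiple of $z$, so Assumption 3 holds. Theorem 3 gives $E\|\hat B-B\|^2\le CT^{-2/(q+2)}+C/N$, even for $T$ of order $\log\log N$.

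Now let $T=o(N)$. By Theorem 2 (iv), no equation-by-equation estimator is consistent. If one factor is removed, Theorems 2 (ii) and 4 (ii) show that no estimator at all is consistent.

### 5.2 Limits of the Short-panel Range

**Example 2:** Let $z\in\{0,1\}$ and $a\in\{-1,1\}$ be independent and uniform. Let the $sB_{ij}$ be independent Bernoulli variables with means $sz_i/N$. Take $\gamma=0$, $f_t=1$ and unit variances, and let $X_i$ and $Y_i$ denote columns of $X$ and $Y$.

If $A=0$, then $S_1$ is asymptotically independent of $z_1$, as in the proof of Theorem 2 (iii). However,
$$\frac{\|Y_1\|^2}{T}=1+\frac{z_1+o_p(1)}{s}+O_p(T^{-1/2}),\qquad \frac1T\sum_jY_1'X_j=z_1+o_p(1)+O_p(\sqrt{N/T}).$$
The data therefore reveal $z_1$ when $T\gg s^2$ or $T\gg N$.

If instead $\nu=0$, then $\psi=0$ and $\mathcal R=1/4$. Yet the coefficient of $y_{1t}$ on $f_t$ has order $s^{-1/2}$ when $z_1=1$, against estimation noise of order $T^{-1/2}$. It reveals $z_1$ once $T\gg s$, so the condition $\tau=o(s)$ cannot be dropped from Theorem 2 (ii).

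## 6 Conclusions

In short panels with many small links and spherical Gaussian errors, the estimated loadings and factor-induced constraints contain asymptotically all the information about a unit's type. When they separate the positions, they permit consistent estimation without sparsity or network data. The results assume exogenous treatments and a known number of factors. As in Dong and Yao, the factors affect outcomes only through the treatments. Allowing a direct effect of the factors remains open, as does finding a feasible optimal estimator when $T\asymp N^\nu$.

## References

Alidaee, H., E. Auerbach, and M. P. Leung (2020). Recovering network structure from aggregated relational data using penalized regression. *arXiv:2001.06052*.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability 44*(4), 2479–2506.

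Barański, K., Y. Gutman, and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity 33*(9), 4940–4966.

Bickel, P. J. and A. Chen (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences 106*(50), 21068–21073.

Blume, L. E., W. A. Brock, S. N. Durlauf, and R. Jayaraman (2015). Linear social interactions models. *Journal of Political Economy 123*(2), 444–496.

Bonhomme, S., T. Lamadon, and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica 90*(2), 625–643.

Breza, E., A. G. Chandrasekhar, T. H. McCormick, and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review 110*(8), 2454–2484.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, pp. 317–366. North-Holland.

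de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *The Review of Economic Studies 92*.

Dong, H. and Q. Yao (n.d.). Estimating spillovers under factor-induced constraints. Manuscript.

Gabaix, X. and R. S. J. Koijen (2024). Granular instrumental variables. *Journal of Political Economy 132*(7), 2274–2303.

Hayes, A. and K. Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. *arXiv:2410.10772*.

Hunt, B. R. and V. Y. Kaloshin (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity 12*(5), 1263–1275.

Kanungo, T., D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry 28*, 89–112.

Lam, C. and P. C. L. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics 38*(3), 693–710.

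Li, Y., Á. de Paula, and W. Wang (2026). Estimating network spillovers under dense measurement error. *arXiv:2607.19625*.

Manresa, E. (2013). Estimating the structure of social interactions using panel data. Manuscript, CEMFI.

Milnor, J. W. (1965). *Topology from the Differentiable Viewpoint*. University Press of Virginia.

Mlikota, M. (2026). Factors as transmission patterns. *arXiv:2612.03805*.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics 39*(2), 1069–1097.

Wai, H.-T., S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie (2019). Blind community detection from low-rank excitations of a graph filter. *arXiv:1809.01485*.

## Appendix A Proofs of Main Results

Write $X=FA'+U$ and $Y=\gamma X+XB'+\mathcal E$, with columns $X_i,Y_i,U_i,\mathcal E_i$. Let $P_F$ be the projection onto the columns of $F$, and $M_F=I_T-P_F$. In the lower bounds we subtract $\gamma X$ from $Y$ and rescale, so that $\gamma=0$ and $\sigma_u=\sigma_\epsilon=1$. This changes only $K$.

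Two standard facts are used repeatedly. First, $I(\alpha_1;\alpha_2)\le E\,\mathrm{KL}(P_{\alpha_2\mid\alpha_1}\,\|\,Q)$ for every distribution $Q$. Second, by Pinsker's inequality, if $|h|\le K$ then
$$E\big\{E[h(\alpha_1)\mid\alpha_2,\alpha_3]-E[h(\alpha_1)\mid\alpha_3]\big\}^2\le2K^2I(\alpha_1;\alpha_2\mid\alpha_3). \tag{A.1}$$

**Proof of Theorem 1:** Take $i=1$. We have $\|X_j\|^2\le CT+2\|U_j\|^2$ and $C\le T\le s^2$. The moment generating function of the chi-square distribution therefore gives
$$E\big[(1+\|X_j\|^2/T)\exp(5K^2\|X_j\|^2/s^2)\mid\xi_j\big]\le C. \tag{A.2}$$

For $j\ge2$ let $\tilde Y_j=B_{j1}X_1+\mathcal E_j$ and $O_j=(\xi_j,X_j,\tilde Y_j)$, and put $O=(O_2,\dots,O_N)$. The data and the other units' types are functions of $(X_1,Y_1,O)$ and the links among units $2,\dots,N$. Given $O$, those links are independent of $(\xi_1,X_1,Y_1)$. By data processing and the chain rule, the left side of (6) is at most
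$$I(\xi_1;X_1,Y_1\mid S_1)+I(\xi_1;O\mid X_1,Y_1).$$
Since $I(\xi_1;O\mid X_1,Y_1)\le I(\xi_1,Y_1;O\mid X_1)$, this is in turn at most
$$I(\xi_1;X_1,Y_1\mid S_1)+I(\xi_1;O\mid X_1)+I(Y_1;O\mid\xi_1,X_1). \tag{A.3}$$
We bound the three terms in order.

*Step 1.* Condition on all types and links. Then $U_1$ and $U\beta_1+\mathcal E_1$ are independent spherical Gaussian vectors, with variances $1$ and $1+\|\beta_1\|^2$. Hence $(M_FX_1,M_FY_1)$ is conditionally centered and independent of $S_1$. Comparing its law with the standard Gaussian gives
$$I(\xi_1;X_1,Y_1\mid S_1)\le\frac T2E\big[\|\beta_1\|^2-\log(1+\|\beta_1\|^2)\big]\le\frac T4E\|\beta_1\|^4\le\frac{CT}{s^2}.$$
The last inequality holds because the $B_{1j}$ are conditionally independent, with second moments at most $K^2/(Ns)$ and fourth moments at most $K^4/(Ns^3)$.

*Step 2.* Given $(\xi_1,X_1)$, the pairs $(O_j,B_{1j})$ are independent over $j$, and the law of $(\xi_j,X_j)$ does not depend on the conditioning. Compare the law of $O_j$ with the one in which $\tilde Y_j$ is an independent standard Gaussian vector. Lemma 4 (i) and (A.2) give
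$$I(\xi_1;O\mid X_1)\le N(K/N)^2\,CT\le CT/N.$$

*Step 3.* Work conditionally on $(\xi_1,X_1)$. The vector $(Y_1,O_2,\dots,O_{j-1})$ is a function of $B_{1j}X_j+\mathcal E_1$ and $(O_l,B_{1l})_{l\ne j}$. The latter collection is independent of $(O_j,B_{1j},\mathcal E_1)$. By the chain rule and data processing,
$$I(Y_1;O\mid\xi_1,X_1)\le\sum_{j\ge2}I(B_{1j}X_j+\mathcal E_1;O_j\mid\xi_1,X_1).$$
Let $b_j=E[\,|B_{1j}|\mid\xi_1,X_1,O_j]$, which does not depend on $U_j$. By Lemma 4 (i) and (A.2), the $j$th summand is at most $CT\,Eb_j^2$. Lemma 4 (ii), applied given $(\xi_1,\xi_j,X_1)$, and (A.2) give $Eb_j^2\le C/N^2$. The sum is at most $CT/N$, which proves (6).

*Step 4.* By exchangeability, the infimum in (7) equals $(1-1/N)E\operatorname{Var}(W_{12}\mid X,Y)$. Since $S_1$ and $S_2$ are functions of the data,
$$I(\xi_1,\xi_2;X,Y\mid S_1,S_2)\le I(\xi_1;X,Y\mid S_1)+I(\xi_2;X,Y,\xi_1\mid S_2)\le C\eta.$$
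Now (7) follows from (A.1) and $1/N\le\eta$. ■

**Proof of Theorem 2:** For (i), the range of $\theta$ is bounded, so it is covered by $k$ balls of radius $Ck^{-1/(2r)}$. Also $k/s\to0$, because $k^2=o(T)$ and $T=o(s^2)$. For any bounded Lipschitz function $g$, Lemmas 1, 2 (ii) and 3 therefore give
$$\limsup E\|\hat B-\bar B\|_F^2\le E\{W_{12}-g(\theta(\xi_1),\theta(\xi_2))\}^2.$$
Such functions are dense in $L^2$, so the infimum of the right side is $\mathcal R$. Consistency when $\mathcal R=0$ follows from $E\|B-\bar B\|^2\le C/s$.

For (ii), condition on the types, the links and $U$. Then $P_FY_1$ and $P_FY_2$ are independent Gaussian vectors with means $FA'\beta_i+P_FU\beta_i$ and covariance $P_F$. Replace these means by $N^{-\nu/2}F\psi(\xi_i)$. The expected squared change in each is at most
$$C\tau E\Big\|\sum_jB_{ij}a(\xi_j)-\psi(\xi_i)\Big\|^2+2rE\|\beta_i\|^2\le\frac{C(\tau+1)}s,$$
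because the summands $B_{ij}a(\xi_j)$, $j\neq i$, are independent given $\xi_i$, with mean $\psi(\xi_i)/N$.

By Pinsker's inequality, the law of $(\xi_1,\xi_2,S_1,S_2)$ changes by $o(1)$ in total variation. As $W$ is bounded, $\mathcal R_N$ changes by $o(1)$. After the replacement, each $S_i$ is a function of $\theta(\xi_i)$ and independent noise. Hence $\liminf\mathcal R_N\ge\mathcal R$, and (7) gives the lower bound.

Now suppose that $\tilde B$ is consistent, so that $E\|\tilde B-\bar B\|^2\to0$. Let $\tilde B_l$ be its best approximation of rank $l$, and let $G$ be any matrix of rank at most $l$. Since $\|\tilde B_l-\tilde B\|_F\le\|G-\tilde B\|_F$,
$$\|\tilde B_l-G\|_F^2\le2\operatorname{tr}\{(\tilde B_l-G)'(\tilde B-G)\}\le2\|\tilde B_l-G\|_F\big(\sqrt{2l}\,\|\tilde B-\bar B\|+\|\bar B-G\|_F\big).$$
Thus $\|\tilde B_l-\bar B\|_F\le2\sqrt{2l}\,\|\tilde B-\bar B\|+3\|\bar B-G\|_F$. Take $G_{ij}=W^\circ(\xi_i,\xi_j)/N$, where $W^\circ$ is a bounded kernel of finite rank $l$ close to $W$ in $L^2$. The limiting Frobenius risk of $\tilde B_l$ can then be made arbitrarily small, which forces $\mathcal R=0$.

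For (iii), further replace the means $N^{-\nu/2}Fa(\xi_i)$ and $N^{-\nu/2}F\psi(\xi_i)$ by zero. This costs at most $C\sqrt\tau$ in total variation and makes $(S_1,S_2)$ independent of the types. The rest of the argument is unchanged.

For (iv), products of bounded functions span $L^2(P\otimes P)$. The hypothesis therefore gives functions $\varphi$ and $\chi$, bounded by one, with
$$E[\chi(\xi_2)\mid a(\xi_2)]=0,\qquad \rho:=E[W_{12}\varphi(\xi_1)\chi(\xi_2)]\ne0.$$
Fix $i\ne j$ and condition on $(\xi_i,a(\xi_j))$. Then $X_j$ is independent of $\xi_j$. Moreover, $(X,Y_i)$ is a function of $X_j$, of $B_{ij}X_j+\mathcal E_i$, and of variables independent of $(\xi_j,X_j,B_{ij},\mathcal E_i)$. Lemma 4 (i) and (A.2) give
$$I(\xi_j;X,Y_i\mid\xi_i,a(\xi_j))\le CT/N^2.$$
If row $i$ of $\tilde B$ depends only on $(X,Y_i)$, then (A.1) and the Cauchy–Schwarz inequality yield
$$\frac1N\Big|\sum_{i\ne j}E[\varphi(\xi_i)\tilde B_{ij}\chi(\xi_j)]\Big|\le\frac{C\sqrt T}{N^2}\sum_{i\neq j}(E\tilde B_{ij}^2)^{1/2}\le C\sqrt{T/N}\,(E\|\tilde B\|^2)^{1/2}.$$
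For a consistent estimator the right side tends to zero and the left side to $|\rho|$, a contradiction. ■

**Proof of Theorem 3:** For (i), Assumption 3 and Lipschitz extension give a function $g$ on $\mathbb R^r\times\mathbb R^r$, $L$-Lipschitz in each argument, with $W_{12}=g(\psi(\xi_1),\psi(\xi_2))$. In Lemma 3 the matrices $\bar B$ and $G$ then differ only on the diagonal, so $\|\bar B-G\|_F^2\le K^2/N$. Lemmas 1, 2 (i) and 3 give
$$E\|\hat B-B\|^2\le C(k^{-2/q}+1/\tau+1/s+k/T),$$
which is (9).

For (ii), let $z$ be uniform on $[0,1]^q$ and $\bar z=z-(1/2,\dots,1/2)'$. Given $z$, let $a\in\{-1,1\}^r$ have independent coordinates, with means $\bar z_l$ for $l\le q$ and zero otherwise. Then $Ea=0$ and $Eaa'=I_r$. Set
$$W(\xi_i,\xi_j)=\frac12+\frac{\bar z_i'\bar z_j}{2q}+g(z_i),$$
where $g$ is 1-Lipschitz and $|g|\le1/8$. We have $1/4\le W\le3/4$, and the first $q$ coordinates of $\psi$ equal $\bar z/(24q)$ while the others vanish. Thus Assumption 3 holds.

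For any unit vector $v$, $\|\tilde B-B\|^2\ge\sum_i((\tilde B-B)v)_i^2$. For each $i$ we choose a variable $\omega\in\{0,1\}$ and side information $\mathcal J$, which includes $X$ and $v$, such that $B=B(\mathcal J,\omega)$. Put $p=\Pr(\omega=1\mid\mathcal J)$ and $D=B(\mathcal J,1)-B(\mathcal J,0)$.

Let $\pi_0$ and $\pi_1$ be the Gaussian densities of $Y$ given $\mathcal J$ and each value of $\omega$. Given $\mathcal J$, the expected posterior variance of $\omega$ is
$$p(1-p)\int\frac{\pi_0\pi_1}{p\pi_1+(1-p)\pi_0}\ge p(1-p)\int\min(\pi_0,\pi_1).$$
With $\Phi$ the standard normal distribution function, it follows that
$$E((\tilde B-B)v)_i^2\ge2E\big[p(1-p)\,(Dv)_i^2\,\Phi(-\|XD'\|_F/2)\big]. \tag{A.4}$$
In each of the following steps, Markov's inequality controls the last factor.

*Step 1.* Let $B=\bar B$ and $1/h=\lceil T^{1/(q+2)}\rceil$. Divide $[0,1]^q$ into cubes $Q$ of side $h$. Put $g_Q(z)=\operatorname{dist}(z,\mathbb R^q\setminus Q)/4$ and $g=\sum_Q\omega_Qg_Q$, with a prior under which the $\omega_Q$ are independent fair bits.

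Take $v=N^{-1/2}(1,\dots,1)'$ and $\omega=\omega_Q$, where $Q$ contains $z_i$. Let $\mathcal J$ consist of $X$, the types and the other bits. Then $D_{lj}=g_Q(z_l)/N$ for $l\ne j$, so $E(Dv)_i^2\ge ch^2/N$. Because $Ea=0$, we have $E[\|\sum_{j\ne l}X_j\|^2\mid\xi_i,\xi_l]\le CNT$. Hence
$$E[\|XD'\|_F^2\mid\xi_i]\le C(T/N)h^2(1+Nh^q)\le C.$$
Summing (A.4) over $i$ bounds the Bayes risk below by $ch^2$.

*Step 2.* Let $g=0$ and $B=\bar B$. Choose $l\ge1$ such that $h=2^{-l}$ lies in $(\tau^{-1/2}/4,\tau^{-1/2}/2]$. Let $\omega$ be the $l$th binary digit of $z_{i1}$. Let $\mathcal J$ consist of $X$, all loadings and all other digits of the positions, so that $1/4\le p\le3/4$.

The nonzero entries of $D$ are $D_{ij}=D_{ji}=h\bar z_{j1}/(2qN)$ for $j\ne i$. Take $v_j=a_{j1}/\sqrt N$. Since $E[\bar z_{j1}a_{j1}]=1/12$, Chebyshev's inequality gives $(Dv)_i^2\ge ch^2/N$ with probability at least $3/4$. Also $E\|XD'\|_F^2\le Ch^2(\tau+T/N)\le C$. Summing (A.4) gives $c/\tau$.

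*Step 3.* Let $g=0$, and let the $sB_{ij}$ be conditionally independent Bernoulli variables with means $sW(\xi_i,\xi_j)/N$. Let $v$ be the first coordinate vector. For $i\ge2$ take $\omega=sB_{i1}$, and let $\mathcal J$ consist of $X$, the types and the other links. Then $p(1-p)\ge s/(16N)$, $(Dv)_i=1/s$ and $E\|XD'\|_F^2\le CT/s^2\le C$. Summing (A.4) gives $c/s$.

The worst-case risk is at least the largest of these three bounds. ■

**Proof of Theorem 4:** For (i), by inner regularity the law of $w_z$ is carried by a $\sigma$-compact set $\mathcal S$ of zero $r$-dimensional Hausdorff measure. Consider the pairs $(\zeta,w)$, $w\in\mathcal S$, such that $\langle\tilde w-w,m\rangle=0$ for some $\tilde w\in\mathcal S\setminus\{w\}$. They form a projection of a $\sigma$-compact set, and hence a Borel set. For each $w$ its section is null, by Lemma 5 applied to $\mathcal S-w$.

By Fubini's theorem, for almost every $\zeta$ the map $w\mapsto\langle w,m\rangle$ is injective on a Borel set of full measure. Its inverse is Borel by the Lusin–Souslin theorem, so $w_z$ is almost surely a measurable function of $\psi$. Thus $W$ is unchanged by taking the conditional expectation given $\psi$ in its first argument. By symmetry the same holds in the second argument, and $\mathcal R=0$.

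For (ii), suppose that $\mathcal R=0$. Then $w_z$, and hence $z$, is almost surely a measurable function of $(a,\psi(z))$. Since the loadings are noisy, the law of $(z,a)$ dominates the product of the law of $z$ and a nonzero measure. By Fubini's theorem we may fix a value of $a$, and conclude that the smooth map $\psi$ is injective outside a null set.

If the maximal rank of the derivative of $\psi$ is less than $q$, the constant rank theorem gives a chart in which $\psi$ ignores one coordinate. By Fubini's theorem this contradicts injectivity outside a null set.

Otherwise $r=q$ and the image of $\psi$ has interior points. By Sard's theorem it contains a regular value. The number of preimages of a regular value has constant parity (Milnor, 1965, §4), and it is zero outside the compact image. The chosen value therefore has at least two preimages. They have disjoint neighbourhoods that are mapped diffeomorphically onto the same open set, which is again a contradiction.

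For (iii), the first claim follows from (i). For the second, apply Lemma 5 to the set of all differences $w_z-w_{\tilde z}$ and all directional derivatives of $z\mapsto w_z$. This set is a countable union of Lipschitz images of subsets of $\mathbb R^{2q}$. Generically, then, $\psi$ is an injective immersion of a compact manifold, so its inverse is Lipschitz. Assumption 3 follows because $W$ and $\psi$ are smooth. ■

## Appendix B Proofs of Lemmas

We use two published bounds. The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). If an $N\times N$ matrix $M$ has independent centered entries bounded by $b$, and every row and column has total variance at most $v$, then $E\|M\|^2\le C(v+b^2\log N)$ (Bandeira and van Handel, 2016).

Let $A_0$ and $\Psi_0$ have rows $a(\xi_i)'/\sqrt N$ and $\psi(\xi_i)'/\sqrt N$, so that $A=N^{(1-\nu)/2}A_0$. Put $H=\hat A'A_0$, $\Pi=VV'$, $B^*=B+(\gamma-\hat\gamma)I_N$, and
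$$\delta=\tau^{-1/2}+\|B-\bar B\|+\|\bar BA_0-\Psi_0\|_F,\qquad e=\|\bar B-\Pi\bar B\Pi\|_F.$$
Note that $\|\bar B\|_F\le K$.

**Lemma 1** *Under Assumption 1, $E\|B-\bar B\|^2\le C/s$. If $\tau\ge C$, then $E\delta^2\le C(1/\tau+1/s)$. There is also an event $\Omega$, determined by the types, the links and the first half of the sample, with $\Pr(\Omega)\ge1-C\exp(-cT)$. On this event the singular values of $H$ lie in $[c,C]$, and*
$$\|A_0-\hat AH\|_F\le C\tau^{-1/2},\qquad \|\Psi_0-\hat\Psi H\|_F\le C\delta,\qquad \|B^*-\bar B\|\le2\|B-\bar B\|+CT^{-1/2}.$$

**Proof of Lemma 1:** Given the types, apply the second published bound to the upper and lower triangular parts of $B-\bar B$, with $v=K^2/s$ and $b=2K/s$. Since $s\ge\log N$, the first claim follows. A variance calculation gives $E\|\bar BA_0-\Psi_0\|_F^2\le C/N$, and hence the bound on $E\delta^2$.

Omit the superscript $(1)$. Let $\Omega$ be the event that
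$$\sigma_r(A_0)\ge c,\qquad \|U\|+\|\mathcal E\|\le C\sqrt N,\qquad \|U\|_F^2\ge cNT,\qquad |\operatorname{tr}(R'\mathcal E)|\le\sqrt N\|R\|_F,$$
where $\sigma_j$ is the $j$th largest singular value. Hoeffding's inequality and Gaussian tail bounds give the stated probability; for the last condition, note that $\mathcal E$ is independent of $R$.

On $\Omega$ we have $\|R\|=\sigma_{r+1}(X)\le\|U\|$, so $\|FA'(I-\hat A\hat A')\|\le C\sqrt N$. Dividing by $\sigma_r(F)N^{(1-\nu)/2}\ge c\sqrt{N\tau}$ gives the bound on $A_0-\hat AH$. For $\tau\ge C$, the bounds on $H$ follow, and $\sigma_r(\hat F)=\sigma_r(X)\ge c\sqrt{N\tau}$.

Since $R-U$ has rank at most $2r$, we have $\|R\|_F^2\ge\|U\|_F^2-2r\|U\|^2\ge cNT$. Using $R'X=R'R$,
$$|\hat\gamma-\gamma|=\frac{|\operatorname{tr}(R'RB')+\operatorname{tr}(R'\mathcal E)|}{\|R\|_F^2}\le\|B-\bar B\|+\frac{\|\bar B\|_F\|R\|+\sqrt N}{\|R\|_F}\le\|B-\bar B\|+\frac C{\sqrt T}.$$
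This gives the bound on $B^*-\bar B$.

Finally, $X'\hat F(\hat F'\hat F)^{-1}=\hat A$, so
$$\hat\Psi H-\Psi_0=(B^*-\bar B)\hat AH+\bar B(\hat AH-A_0)+(\bar BA_0-\Psi_0)+\mathcal E'\hat F(\hat F'\hat F)^{-1}H.$$
Each term has $r$ columns and norm at most $C\delta$, since $\tau\le T$. ■

**Lemma 2** *Let Assumption 1 hold, $\tau\ge C$ and $2k+r\le T/8$.*

(i) $E\|\hat B-\bar B\|^2\le C(E[e^2 1_\Omega]+1/s+k/T)$.

(ii) *Under Assumption 2, $(E\|\hat B-\bar B\|_F^2)^{1/2}\le(E[e^21_\Omega])^{1/2}+C(k/s+k^2/T+1/\tau)^{1/2}$.*

**Proof of Lemma 2:** Condition on the types, the links and the first half of the sample. Work on $\Omega$ and omit the superscript $(2)$. With probability at least $1-C\exp(-cT)$,
$$\sigma_d(Z)\ge\sigma_d(M_FUV)\ge c\sqrt T,\qquad \|UV\|\le C\sqrt T,\qquad \|U(I-\Pi)B^{*\prime}V\|\le C\sqrt T\|B^*(I-\Pi)\|. \tag{B.1}$$
Because $\|\hat B\|_F\le T^{3/2}$, failure of $\Omega$ or of (B.1) contributes at most $C/T$ to either risk. Resetting $\hat B$ to zero cannot increase either loss when $T\ge2K$. It is therefore enough to study (4) under (B.1).

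Let $Z^\dagger=Z(Z'Z)^{-1}$, so that $\|Z^\dagger\|\le CT^{-1/2}$. Substituting $X'=VZ'+(I-\Pi)(AF'+U')$ gives
$$V\hat\Theta V'-\bar B=(\Pi\bar B\Pi-\bar B)+\Pi(B^*-\bar B)\Pi+V(M_1+M_2+M_3)V', \tag{B.2}$$
where
$$M_1=V'B^*(I-\Pi)AF'Z^\dagger,\qquad M_2=V'B^*(I-\Pi)U'Z^\dagger,\qquad M_3=V'\mathcal E'Z^\dagger.$$

The term $M_1$ contains the factor variation, which can be very large. It is controlled because the columns of $\hat A$ lie in the span of $V$. Indeed,
$$N^{(1-\nu)/2}HF'Z^\dagger=\hat A'(X-U)'Z^\dagger=\hat A'V(I_d-V'U'Z^\dagger),$$
and the right side has norm at most $C$. Since $(I-\Pi)A_0=(I-\Pi)(A_0-\hat AH)$, Lemma 1 gives
$$\|M_1\|_F\le C\tau^{-1/2}\|B^*(I-\Pi)\|.$$

By (B.1), $\|M_2\|\le C\|B^*(I-\Pi)\|$. Also $\|B^*(I-\Pi)\|\le e+\|B^*-\bar B\|$. Given $U$, the matrix $M_3$ is a $d\times d$ Gaussian matrix with independent columns of bounded covariance, multiplied by a matrix of norm $\|Z^\dagger\|$. Its squared spectral norm has conditional mean at most $Cd/T$. These bounds, (B.2) and Lemma 1 prove (i).

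Under Assumption 2, $U(I-\Pi)$ is independent of $Z$. When $\sigma_d(Z)\ge c\sqrt T$,
$$E[\|M_2\|_F^2\mid Z]=\sigma_u^2\|V'B^*(I-\Pi)\|_F^2\|Z^\dagger\|_F^2\le C\|B^*\|^2d^2/T.$$
Moreover $E[\|B^*\|^21_\Omega]\le C$, and both $\Pi(B^*-\bar B)\Pi$ and $M_3$ have rank at most $d$. Minkowski's inequality applied to (B.2) proves (ii). ■

**Lemma 3** *Under the conditions of Lemma 1, let $\vartheta$ be either $\psi$ or $\theta$, with range covered by $k$ balls of radius $\rho$. Let $g$ be $L_g$-Lipschitz in each argument, and let $G_{ij}=g(\vartheta(\xi_i),\vartheta(\xi_j))/N$. On $\Omega$,*
$$e\le\|\bar B-G\|_F+CL_g(\rho+\delta).$$

**Proof of Lemma 3:** Let $J$ have rows $\vartheta(\xi_i)'/\sqrt N$, and let $\hat J$ be $\hat\Psi$ or $(\hat A,\hat\Psi)$ accordingly. By Lemma 1, $\|J-\hat J\tilde H\|_F\le C\delta$, where $\tilde H$ is $H$ or $\operatorname{diag}(H,H)$.

Let $\Pi_1$ average within the groups computed from $\hat J$. Let $\Pi_0$ average within the groups obtained by assigning each unit to a covering ball. The $k$-means guarantee and the bounds on $H$ give
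$$\|(I-\Pi_1)J\|_F\le C\|(I-\Pi_1)\hat J\|_F+C\delta\le C\|(I-\Pi_0)\hat J\|_F+C\delta\le C(\rho+\delta).$$

Define $\tilde G$ like $G$, with each $\vartheta(\xi_i)$ replaced by its mean over the computed group. Then $\|G-\tilde G\|_F\le2L_g\|(I-\Pi_1)J\|_F$ and $\tilde G=\Pi\tilde G\Pi$. The map $M\mapsto\Pi M\Pi$ is an orthogonal projection for the Frobenius inner product, so $e\le\|\bar B-\tilde G\|_F$. ■

**Lemma 4** *Let $b$ and $b^\circ$ be random variables bounded by $K/s$ in absolute value. Let $\varepsilon\sim N(0,I_T)$ be independent of them, and fix $x\in\mathbb R^T$.*

(i) $\mathrm{KL}(P_{bx+\varepsilon}\,\|\,P_\varepsilon)\le(E|b|)^2\|x\|^2\exp(K^2\|x\|^2/s^2)$.

(ii) $E\{E[\,|b|\mid b^\circ x+\varepsilon]\}^2\le(E|b|)^2\exp(5K^2\|x\|^2/s^2)$.

**Proof of Lemma 4:** Let $\ell_t(y)=\exp(tx'y-t^2\|x\|^2/2)$. Let $(b_j,b_j^\circ)$, $j=1,2,3$, be independent copies of $(b,b^\circ)$.

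The divergence in (i) is at most the chi-square divergence, which equals $E\exp(b_1b_2\|x\|^2)-1$. Now use $\exp(t)-1\le|t|\exp(|t|)$.

For (ii), write $E_b$ for expectation over $(b,b^\circ)$ alone. By Bayes' formula and Jensen's inequality, the left side equals
$$E\,\frac{\{E_b[|b|\,\ell_{b^\circ}(\varepsilon)]\}^2}{E_b\,\ell_{b^\circ}(\varepsilon)}\le E\Big[|b_1b_2|\frac{\ell_{b_1^\circ}(\varepsilon)\,\ell_{b_2^\circ}(\varepsilon)}{\ell_{b_3^\circ}(\varepsilon)}\Big].$$
The last ratio has mean over $\varepsilon$ equal to
$$\exp\Big\{\tfrac12\|x\|^2\big[(b_1^\circ+b_2^\circ-b_3^\circ)^2-b_1^{\circ2}-b_2^{\circ2}+b_3^{\circ2}\big]\Big\}\le\exp(5K^2\|x\|^2/s^2).\qquad■$$

**Lemma 5** *Let $\mathcal S\subset L^2$ have zero $r$-dimensional Hausdorff measure. Under (10), almost surely $\langle v,m\rangle\ne0$ for all $v\in\mathcal S\setminus\{0\}$.*

**Proof of Lemma 5:** The set $\mathcal S\setminus\{0\}$ is the countable union of the sets $\mathcal S_{l,n}=\{v\in\mathcal S:|\langle v,\phi_l\rangle|\ge1/n\}$. For $v\in\mathcal S_{l,n}$, conditioning on all coefficients except $\zeta_l$ gives $\Pr(\|\langle v,m\rangle\|\le t)\le(nt)^r$.

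Let $M$ be a nonrandom bound for $\sup_z\|m(z)\|$. Cover $\mathcal S_{l,n}$ by sets of diameters $t_j$, each containing a point $v_j\in\mathcal S_{l,n}$. If $\langle v,m\rangle=0$ for some $v\in\mathcal S_{l,n}$, then $\|\langle v_j,m\rangle\|\le Mt_j$ for some $j$. This has probability at most $(nM)^r\sum_jt_j^r$, which can be made arbitrarily small. ■
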